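# Open Category Detection with Adversarial Aliens

Claude

*Autonomous unpublished manuscript*

## Abstract

An open category detector should flag a prescribed fraction of "alien" queries while raising few false alarms. Liu et al. (2018) guarantee the detection rate using a clean sample and unlabeled data with a known alien fraction $\alpha$. They assume a fixed alien distribution and leave adversarial aliens open. We determine the cost of dropping this assumption, up to universal constants. Compare an algorithm with the best fixed threshold in hindsight, and allow it $k$ times as many missed aliens. The optimal ratio between their numbers of alarms is
$$\Theta\left(1+\frac{\alpha^{-1/(k+1)}}{\min\{(k+1)^2,\ \ln(1/\alpha)\}}\right).$$
The lower bound holds even if all past labels are revealed. The matching algorithm sees no labels and needs essentially as much data as in the stationary case. With more clean data, the same ratio is achievable against any class of detectors of finite VC dimension.

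## 1. Introduction

Consider a system that screens transactions and sends each suspicious one to an analyst. Legitimate transactions follow a stable distribution, and a clean sample of them is available. Fraudulent ones make up a known fraction $\alpha$ of the traffic, but their authors change methods in response to the system. Transactions that raise no alarm are never inspected, so the system cannot observe its own misses.

Liu et al. (2018) treat the version in which aliens are drawn from a fixed distribution. They subtract the clean anomaly-score distribution from the contaminated one and set a threshold at a quantile of the remainder. With $O(\alpha^{-2}\epsilon^{-2}\log(1/\delta))$ samples, the detection rate is within $\epsilon$ of its target. Their summary observes that this guarantee does not apply to adversarial aliens and asks for one that does.

*How much of the guarantee survives when an adversary chooses the aliens?* A detection rate alone can be secured by always raising an alarm. The question is therefore how many alarms are needed, compared with the ideal threshold that Liu et al. estimate. We give matching lower and upper bounds, with three consequences.

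- Keeping the same detection rate costs a factor $\Theta(\alpha^{-1/2})$ in alarms. A single change in the alien distribution forces this loss.
- Allowing $\kappa$ times as many misses lowers the exponent to $1/(\lfloor\kappa\rfloor+1)$. The exponent improves only at integers.
- A constant factor in alarms requires $\kappa\sim\ln(1/\alpha)/\ln\ln(1/\alpha)$, and this is enough.

Our algorithm uses the estimator of Liu et al. to discard thresholds that have already missed too many aliens. It alarms beyond the first surviving threshold by a random margin, which shrinks until the next threshold is discarded. An adversary who waits for the margin to shrink uses up time. One who jumps over it uses up the range of scores.

We also locate two further limits. The single detector can be replaced by any class of finite VC dimension, whereas infinite VC dimension leaves nothing better than random alarms. The same failure occurs if the adversary also chooses when the aliens arrive.

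## 2. Related Work

Novelty detection from clean and contaminated samples was studied by Blanchard et al. (2010) and Liu et al. (2018; 2022). These works assume a fixed alien distribution.

Online learning under long-run constraints cannot in general match the best fixed feasible action (Mannor et al., 2009). Bernstein et al. (2010) study such constraints in classification. Adaptive conformal inference controls the miss rate on arbitrary sequences (Gibbs & Candès, 2021), but it must observe its misses.

The closest work is that of Srinivas (2025), on online prediction intervals when every outcome is revealed. It obtains a $\mu$-approximation to the length of the best fixed interval by inflating the number of misses by $\kappa=O(\ln(1/\rho)/\ln\mu)$, where $\rho$ is a minimum width. It also proves lower bounds of a similar form. We take from it the two-sided comparison, the floor $\rho$, and the idea of an adversary that moves through geometric scales. Because $\kappa$ appears in the exponent of $\mu$, unspecified factors in $\kappa$ determine $\mu$ at best up to a power. We determine $\mu$ up to a constant. For constant $\mu$, our inflation is smaller by a factor of order $\ln\ln(1/\rho)$. We also dispense with feedback and handle all VC classes.

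VC dimension is known to govern online learning against smoothed adversaries (Haghtalab et al., 2021). Our adversary is not smoothed. Learning with abstention under adversarial injections also mixes stochastic and adversarial points (Goel et al., 2023; Edelman & Goel, 2026; Montasser, 2026), but it concerns predicting class labels that are later revealed. Our extension to VC classes adapts the technique of random playouts (Rakhlin et al., 2012; Block et al., 2022; Haghtalab et al., 2022).

## 3. Problem Setup

Let $D_0$ be an unknown nominal distribution. A fixed detector assigns a score $s(x)$ to each point, and the nominal scores have a continuous CDF $F_0$. The algorithm receives $n$ independent draws from $D_0$, whose scores have empirical CDF $\hat F_0$.

There are $T$ rounds. In round $t$, an adversary who knows the algorithm and the entire past chooses a point $a_t$. An independent coin $Y_t\sim\mathrm{Bernoulli}(\alpha)$ is then tossed. The query $X_t$ is the alien $a_t$ if $Y_t=1$ and a fresh draw from $D_0$ otherwise. The algorithm sees $X_t$ and decides at once whether to raise an alarm. It knows $\alpha$ and $T$, but it never sees $Y_t$.

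Let $f_t$ be the probability, given the past, that a nominal query in round $t$ would raise an alarm. The *miss rate* and *false positive rate* are
$$\mathrm{MR}=\frac{\#\{\text{aliens that raise no alarm}\}}{\alpha T},\qquad \mathrm{FPR}=\frac1T\sum_{t=1}^T f_t .$$

Fix a target $q\in(0,1)$ and put $M=q\alpha T$. Let $\mathcal H$ be the class of alarm regions $\{x:s(x)>\tau\}$. The *oracle rate* is
$$\beta^*=\inf\{D_0(h):h\in\mathcal H\text{ omits at most }M\text{ of the aliens that arrived}\},$$
with $\inf\emptyset=1$.

Since $\beta^*$ may be zero, we compare with $\max\{\beta^*,\rho\}$ for a floor $\rho\in(0,1/e]$. The natural choice is $\rho=\alpha$. The oracle raises on the order of $\max\{\beta^*,\alpha\}T$ alarms, true and false together, so this choice measures the analyst's workload. It is the choice made in the abstract and introduction.

A ratio $\mu$ is *attainable at inflation* $\kappa\ge1$ if the following holds. For every $\epsilon>0$ and all large $T$, there are a sample size $n$ and an algorithm such that every $D_0$, detector and adversary satisfy
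$$\mathbb E\,\mathrm{MR}\le\kappa q+\epsilon,\qquad \mathbb E\,\mathrm{FPR}\le\mu\,\mathbb E\max\{\beta^*,\rho\}.$$
Let $\mu^*(\kappa)$ be the infimum of the attainable ratios.

For stationary aliens with a continuous score distribution, every ratio above 1 is attainable at $\kappa=1$. It suffices to run the method of Liu et al. on a short initial part of the stream, at a level slightly above $q$.

## 4. An Algorithm for Adversarial Aliens

Fix $\epsilon\in(0,1)$ and write
$$L=\ln(1/\rho),\qquad I=\lceil L\rceil,\qquad b_i=\rho e^i\quad(0\le i\le I),\qquad \Delta=\alpha\epsilon T/4 .$$
The *grade* of a point $x$ is the least $i$ with $1-\hat F_0(s(x))\le2b_i$. Aliens of high grade are expensive to detect. Let $g_t$ be the grade of $X_t$, and let $N_t(i)$ count the aliens of grade above $i$ in the first $t$ rounds. We estimate this unobserved count by
$$\hat N_t(i)=\#\{u\le t:g_u>i\}-(1-\alpha)\,t\,\hat p_i ,$$
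where $\hat p_i$ is the fraction of the clean sample with grade above $i$. Dividing by $\alpha t$ gives the alien CDF estimate of Liu et al.

For each integer $k\ge1$, set
$$W_k=\min\left\{k+1,\ \frac{I+k+1}{k}\right\},\qquad o_k=\frac{I+k+1-kW_k}{k+1}\ \ge 0 .$$

**Algorithm 1.** Start with $J=0$ and $t_0=0$. In each round $t$:

1. Draw $k\in\{\lfloor\kappa\rfloor,\lfloor\kappa\rfloor+1\}$ with mean $\kappa$. Independently draw $U$ uniformly from $[0,1]$.
2. Raise an alarm if and only if
$$g_t\le J+\max\left\{0,\ o_k+W_kU-(k+1)\frac{t-t_0}{T}\right\}.$$
3. While $J<I$ and $\hat N_t(J)>M+2\Delta$, increase $J$ by one and set $t_0=t$.

Step 3 discards a grade once the data show that the oracle must go beyond it. The maximum in Step 2 is the random, shrinking margin.

## 5. Lower Bound and Finite Sample Guarantee

For integers $k\ge1$, define
$$R(k)=1+\frac{\rho^{-1/(k+1)}}{\min\{(k+1)^2,\ L\}},$$
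and extend $R$ to real $\kappa\ge1$ by linear interpolation.

**Theorem 1.** *For every integer $K>\kappa$ with $Kq\le1$,*
$$\mu^*(\kappa)\ \ge\ \frac{K-\kappa}{K^2}\,\rho^{-1/K}. \tag{1}$$
*If $\kappa q\le1/5$, then $\mu^*(\kappa)\ge R(\kappa)/23$. Both bounds hold even if the algorithm knows $D_0$ and is told $Y_t$ after each round.*

Appendix A gives the proof. The adversary there ignores the algorithm, draws its aliens independently, and changes their distribution at most $K-1$ times. Alien scores always stochastically dominate nominal scores, so the detector is admissible in the sense of Liu et al. With $\kappa=1$ and $K=2$, one change forces the ratio $\rho^{-1/2}/4$.

Algorithm 1 matches this bound without labels.

**Theorem 2.** *Let $\kappa\ge1$, $\delta\in(0,1)$ and $\alpha\epsilon\le\rho$, and suppose that*
$$\min\{n,T\}\ \ge\ \frac{32}{\alpha^2\epsilon^2}\ln\frac{2I+3}{\delta}.$$
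*Against every adversary, including one that knows the clean sample, with probability at least $1-\delta$ Algorithm 1 satisfies*
$$\mathrm{MR}\le\kappa(q+\epsilon),\qquad \mathrm{FPR}\le270\,R(\kappa)\max\{\beta^*,\rho\}. \tag{2}$$

Appendix B gives the proof. Apart from constants, the sample size differs from that of Liu et al. only by adding $\ln\ln(1/\rho)$ to $\ln(1/\delta)$.

**Corollary 1.** *If $\kappa\ge 1$ and $\kappa q\le1/5$, then $R(\kappa)/23\le\mu^*(\kappa)\le271\,R(\kappa)$.*

For the upper bound, take $\delta=\alpha\epsilon\le\rho$ in Theorem 2. Since $\mathrm{MR}\le1/\alpha$ and $\mathrm{FPR}\le1$, the failure event adds at most $\epsilon$ and $\rho$ to the two expectations.

For fixed $\kappa$ and $\rho\to0$, the optimal ratio therefore has order $\rho^{-1/(\lfloor\kappa\rfloor+1)}$. For large $L$, we have $R(k)\le2$ once $k+1\ge L/\ln L$. If instead $k+1\le(1-\xi)L/\ln L$ for a fixed $\xi>0$, then $R(k)\ge L^{\xi}$. Thus, for $q$ small enough that the corollary applies, the ratio becomes bounded at $\kappa\sim L/\ln L$.

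Can the detector itself be chosen in hindsight? Let $\mathcal H$ now be any class of alarm regions, subject to the usual measurability conditions, and define $\beta^*$ as before. Online learning on arbitrary sequences ordinarily requires finite Littlestone dimension. Here VC dimension suffices, because false alarms are measured under a fixed distribution.

**Theorem 3.** *There is a universal constant $C$ with the following property. Let $\mathcal H$ have VC dimension at most $d$, where $d\ge1$. Let $\kappa\ge1$, $\delta\in(0,1)$, $\alpha\epsilon\le\rho$, and*
$$m=\left\lceil\frac{C}{\alpha^2\epsilon^2}\left(d+\ln\frac1{\alpha\epsilon\delta}\right)\right\rceil,\qquad T\ge m,\qquad n\ge(m+2)T .$$
*Suppose that the adversary does not see a clean point before the algorithm uses it. Then an algorithm that sees no labels satisfies (2) with probability at least $1-\delta$.*

*If $\mathcal H$ has infinite VC dimension, no ratio below $(1-\kappa q)/\rho$ is attainable.*

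Appendix C gives the proof. For $\kappa q\le1$, the ratio $(1-\kappa q)/\rho$ is attained by raising alarms at random.

The only remaining assumption on the aliens is that they arrive at a steady rate. Knowing their total number cannot replace it.

**Proposition 1.** *Suppose that the adversary chooses which $\alpha T$ rounds contain aliens, where $\alpha T$ is an integer and $\alpha\le1/2$. Consider an algorithm that sees no labels and always has $\mathbb E\,\mathrm{MR}\le\eta$. On some instance with $\beta^*=0$, it flags an expected fraction of at least $1-\eta$ of the nominal queries.*

Appendix D gives the proof.

## 6. Summary

The detection guarantee of Liu et al. extends to adversarial aliens, without labels and with almost the same amount of data. Their near-optimal false alarm rate does not extend, and $R(\kappa)$ is the order of the loss. Neither labels nor knowledge of $D_0$ reduce this order, and competing with a VC class does not increase it.

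The constants in Corollary 1 are far apart, and we have not tuned Algorithm 1 for practical use. Theorem 3 makes no claim of computational efficiency, and it needs a secret clean sample that grows with $T$. We do not know whether every VC class can be handled with a public sample of fixed size, as thresholds are in Theorem 2.

## A. Proof for Theorem 1

Let $D_0$ be uniform on $[0,1]$ and let $s(x)=1-x$, so that the intervals $[0,b)$ are alarm regions. Let $\mu$ be attainable. Fix $\epsilon>0$ and $q'\in(0,q)$, let $T$ be a large multiple of $K$, and take the corresponding algorithm. Divide the rounds into $K$ equal stages, and put $r_j=\rho^{1-j/K}$ for $0\le j\le K$.

For $1\le j\le K$, adversary $j$ acts independently in each round. In a stage $i\le j$, with probability $Kq'$ it chooses a *hard* point, uniform on $[0,r_i)$. In all other cases it chooses the point $0$.

Let $\psi_t(x)$ be the probability of an alarm given the past and $X_t=x$. Under adversary $K$, define
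$$y_j=\frac KT\sum_{t\in\text{stage }j}\mathbb E\,\frac1{r_j}\int_0^{r_j}\psi_t(x)\,dx .$$
The expected number of hard aliens missed in stage $j$ is $q'\alpha T(1-y_j)$. Hence $q'\sum_j(1-y_j)\le\kappa q+\epsilon$, and some $j$ has
$$y_j\ge\frac{K-(\kappa q+\epsilon)/q'}{K}.$$

Adversaries $j$ and $K$ agree through stage $j$. Under adversary $j$ we therefore have $\mathbb E\,\mathrm{FPR}\ge y_jr_j/K$. Under that adversary, the region $[0,r_{j-1})$ omits only hard aliens of stage $j$. The number of those aliens is binomial with mean $q'\alpha T$, so it exceeds $M$ with probability $o(1)$. Consequently
$$\frac{y_jr_j}{K}\le\mu\,\mathbb E\max\{\beta^*,\rho\}\le\mu\,(r_{j-1}+o(1)).$$
Let $T\to\infty$, and then let $\epsilon\to0$ and $q'\to q$. Since $r_j/r_{j-1}=\rho^{-1/K}$, this proves (1).

Now assume $\kappa q\le1/5$. Aliens drawn from $D_0$ give $\mathbb E\,\mathrm{FPR}=1-\mathbb E\,\mathrm{MR}$, so $\mu^*\ge4/5$.

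Let $k\in\{\lfloor\kappa\rfloor,\lfloor\kappa\rfloor+1\}$ and $\sigma_k=\min\{1,k+1-\kappa\}$. We claim that
$$\sigma_k\,(R(k)-1)\le4e\,\mu^*. \tag{3}$$
If $k+1>L$, then $R(k)-1\le e$, and (3) follows from $\mu^*\ge4/5$.

Otherwise set $v=\lceil(k+1)^2/L\rceil\le k+1$ and $K=k+v$. Then $\kappa<K\le2k+1\le5\kappa$, so (1) applies. Moreover,
$$K-\kappa\ge\sigma_kv,\qquad \frac LK\ge\frac L{k+1}-\frac{L(v-1)}{(k+1)^2}\ge\frac L{k+1}-1 .$$
Thus
$$\mu^*\ge\frac{\sigma_kv}{4e(k+1)^2}\,\rho^{-1/(k+1)}.$$
Since $v/(k+1)^2\ge1/\min\{(k+1)^2,L\}$, this gives (3).

The two interpolation weights in $R(\kappa)$ are at most the corresponding values of $\sigma_k$. Therefore $R(\kappa)\le1+8e\mu^*\le(5/4+8e)\mu^*\le23\mu^*$. $\square$

## B. Proof for Theorem 2

The analysis uses only three properties of the grades $g_t\in\{0,\dots,I\}$ and the estimates $\hat N_t$.

- **(G1)** In each round, given the past, a nominal query has grade at most $i$ with probability at most $5b_i$.
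- **(G2)** If $h\in\mathcal H$ and $D_0(h)\le b_i$, then $N_T(i)\le\#\{\text{aliens outside }h\}+\Delta$.
- **(G3)** $|\hat N_t(i)-N_t(i)|\le\Delta$ for all $t$ and $i$.

**Lemma 1.** *Suppose that $\Delta\ge2$ and that (G1)–(G3) hold with probability at least $1-\delta'$. Then Algorithm 1 satisfies (2) with probability at least $1-\delta'-e^{-\Delta^2/(2T)}$.*

*Proof.* Let $J_t$ and $c_t=(t-t_0)/T$ be the values used in Step 2 of round $t$. Work on the event where (G1)–(G3) hold.

*False alarms.* Suppose that $J_T=j\ge1$. Grade $j-1$ was discarded, so (G3) gives $N_T(j-1)>M+\Delta$. By (G2), every $h$ with $D_0(h)\le b_{j-1}$ omits more than $M$ aliens, and so $\beta^*\ge b_{j-1}$. Including the case $J_T=0$, we obtain
$$b_{J_T}\le e\max\{\beta^*,\rho\}. \tag{4}$$

By (G1), a nominal query has grade at most $y$ with probability at most $5\rho e^y$, for every real $y\ge0$. Given the draw $k$, its alarm probability is therefore at most
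$$5b_{J_t}\left(1+\frac{e^{o_k+W_k}}{W_k}\,e^{-(k+1)c_t}\right).$$
While $J_t$ keeps a given value, $c_t$ runs through $1/T,2/T,\dots$. Also
$$\frac1T\sum_{u\ge1}e^{-(k+1)u/T}\le\frac1{k+1},\qquad \sum_{j\le J_T}b_j\le\frac e{e-1}\,b_{J_T}.$$
For each fixed $k$, the time average of our bound is thus at most
$$5b_{J_T}\left(1+\frac e{e-1}\cdot\frac{e^{o_k+W_k}}{(k+1)W_k}\right).$$
The parameters satisfy
$$o_k+W_k=\frac{I+k+1+W_k}{k+1}\le\frac L{k+1}+\frac52,\qquad (k+1)W_k\ge\min\{(k+1)^2,L\}.$$
Average over $k$ and apply (4). Since $5e^{9/2}/(e-1)<270$, the bound on FPR follows.

*Misses.* Only an alien with $g_t>J_t$ can be missed. Sort these aliens into chains in order of arrival. Append the alien of round $t$ to a chain whose last member has grade at most $J_t$, and open a new chain if there is none.

When a chain is opened, all existing chains end in distinct earlier aliens of grade above $J_t$. Step 3 and (G3) give $N_{t-1}(J_t)\le M+3\Delta$. Hence there are at most $M+3\Delta+1$ chains.

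Given the draw $k$, such an alien is missed with probability
$$w_t^{(k)}=\min\left\{1,\ \frac{\big(g_t-J_t-o_k+(k+1)c_t\big)_+}{W_k}\right\}.$$
We claim that, for each fixed $k$, these numbers sum to at most $k$ along every chain.

Let $t_1<\dots<t_r$ be the rounds of a chain with $w_t^{(k)}>0$. The claim is immediate if $r\le k$, so suppose that $r\ge k+1$. By construction,
$$J_{t_i}<g_{t_i}\le J_{t_{i+1}}.$$
This has two consequences. First, $\sum_i(g_{t_i}-J_{t_i})\le I$. Second, $J$ increased between the decisions in rounds $t_i$ and $t_{i+1}$, so $c_{t_{i+1}}\le(t_{i+1}-t_i)/T$. Together with $c_{t_1}\le t_1/T$, this gives $\sum_ic_{t_i}\le1$. Since $o_k\ge0$,
$$\sum_iw_{t_i}^{(k)}\le\frac{I-ro_k+k+1}{W_k}\le\frac{I-(k+1)o_k+k+1}{W_k}=k .$$
This proves the claim.

Averaging over $k$, the conditional miss probabilities of all the aliens sum to at most $\kappa(M+3\Delta+1)$. The draws in Step 1 are fresh in each round. By the Azuma–Hoeffding inequality, applied without conditioning on (G1)–(G3), the number of misses exceeds the sum of these probabilities by more than $\Delta/2$ with probability at most $e^{-\Delta^2/(2T)}$. Otherwise it is at most $\kappa(M+4\Delta)=\kappa(q+\epsilon)\alpha T$. $\square$

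We now verify (G1)–(G3) for the grades of Section 4. Put $\gamma=\alpha\epsilon/8\le\rho$, so that $\Delta=2\gamma T$. By Massart (1990), $\sup|\hat F_0-F_0|\le\gamma$ except with probability $2e^{-2n\gamma^2}$. Condition on a clean sample with this property.

A point of grade at most $i$ has $1-F_0(s(x))\le3b_i$. Since $F_0$ is continuous, this gives (G1). If $1-F_0(\tau)\le b_i$, then every point with $s(x)>\tau$ has grade at most $i$. This gives (G2).

Let $p_i$ be the nominal probability of a grade above $i$. These grades correspond to a half-line of scores, so $|p_i-\hat p_i|\le\gamma$. We have
$$\hat N_t(i)-N_t(i)=\sum_{u\le t}\Big[(1-Y_u)\mathbf 1\{g_u>i\}-(1-\alpha)p_i\Big]+(1-\alpha)t(p_i-\hat p_i).$$
The summands are independent centered Bernoulli variables that the adversary cannot affect. By the maximal form of Hoeffding's inequality, all partial sums are at most $\gamma T$ in absolute value, except with probability $2e^{-2T\gamma^2}$. Both counts vanish for $i=I$, so a union bound over $i<I$ gives (G3).

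The assumption on $T$ implies $\Delta\ge2$. By Lemma 1, the total failure probability is at most $(2I+3)e^{-2\gamma^2\min\{n,T\}}\le\delta$. $\square$

## C. Proof for Theorem 3

We construct grades and estimates satisfying (G1)–(G3), and then run Algorithm 1 with them. We identify sets with their indicators and put $\theta=\alpha\epsilon/32$, so that $\Delta=8\theta T$.

**Preliminaries.** For independent $Z_1,Z_2,\ldots\sim D_0$, let
$$Q_j=\sup_{h\in\mathcal H}\Big|\sum_{l\le j}\big(h(Z_l)-D_0(h)\big)\Big| .$$
We use the VC and bounded differences inequalities (Boucheron et al., 2013). They state that, for a universal constant $C_1$,
$$\mathbb EQ_j\le C_1\sqrt{dj},\qquad P(Q_j>\mathbb EQ_j+u)\le e^{-2u^2/j}. \tag{5}$$
The sequence $Q_j$ is a nonnegative submartingale, so Doob's inequality gives $\mathbb E\max_{j\le m}Q_j=O(\sqrt{dm})$. For large enough $C$, it follows that
$$\mathbb E\max_{j\le m}Q_j\le\theta m,\qquad \mathbb E\big(Q_{m+1}-\theta(m+1)\big)_+\le(m+1)e^{-\theta^2(m+1)/2}\le\theta. \tag{6}$$

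Let $\hat D$ be the empirical distribution of $T$ clean points. By (5), $\sup_h|\hat D(h)-D_0(h)|\le\theta$ except with probability $\delta/4$. Condition on a sample with this property.

**A test for each grade.** For each $i$ we build a randomized test. The grade of a query is the least $i$ whose test fires. If $2b_i\ge1$, test $i$ always fires, and (G1) and (G2) are immediate for this $i$.

Otherwise put $b=2b_i$. Let $\mathcal F$ consist of the constant function $b$ and the functions
$$f_h=1-\frac{1-b}{1-\hat D(h)}\,(1-h),\qquad h\in\mathcal H,\quad \hat D(h)\le b .$$
We have $h\le f_h\le1$ and $\hat D(f_h)=b$. Each $f_h$ is an affine function of $h$ with slope in $[0,1]$. Hence $|D_0(f)-b|\le\theta$ for all $f\in\mathcal F$.

For a finite sequence of points $\mathbf x$, define
$$G(\mathbf x)=\sup_{f\in\mathcal F}\sum_{x\in\mathbf x}f(x),$$
$$V(\mathbf x;Z)=\max_{0\le j\le m}\big[G(\mathbf x,Z_1,\dots,Z_j)-(b+2\theta)j\big],\qquad \Psi(\mathbf x)=\mathbb E\,V(\mathbf x;Z).$$
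The term with $j=0$ equals $G(\mathbf x)$, and the term with index $j$ is at most $G(\mathbf x)+Q_j-\theta j$. Thus (6) gives
$$\Psi(\mathbf x)\ge G(\mathbf x),\qquad \Psi(\emptyset)\le\theta m\le\theta T. \tag{7}$$

Appending an independent point $X\sim D_0$ to $\mathbf x$ shifts the index $j$ by one:
$$\mathbb E\,\Psi(\mathbf x,X)-(b+2\theta)=\mathbb E\max_{1\le j\le m+1}\big[G(\mathbf x,Z_1,\dots,Z_j)-(b+2\theta)j\big].$$
The term with $j=m+1$ exceeds $V(\mathbf x;Z)$ by at most $(Q_{m+1}-\theta(m+1))_+$. The other terms do not exceed it at all. By (6), for every $\mathbf x$,
$$\mathbb E\,\Psi(\mathbf x,X)-\Psi(\mathbf x)\le b+3\theta. \tag{8}$$

In round $t$, take $m$ unused clean points $Z$ and let test $i$ fire with probability
$$V(X_1,\dots,X_t;Z)-V(X_1,\dots,X_{t-1};Z).$$
This lies in $[0,1]$ because every $f\in\mathcal F$ does. The adversary has not seen $Z$. Given the past and $X_t=x$, the test therefore fires with probability
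$$\pi_t(x)=\Psi(X_1,\dots,X_{t-1},x)-\Psi(X_1,\dots,X_{t-1}).$$

**Property (G1).** By (8), test $i$ fires on a nominal query with probability at most $2b_i+3\theta\le3b_i$. Summing over the tests up to $i$ gives at most $3b_i\,e/(e-1)\le5b_i$.

**Property (G2).** If $D_0(h)\le b_i$, then $\hat D(h)\le b$, so $f_h\in\mathcal F$. Telescoping and (7) give
$$\sum_t\pi_t(X_t)\ge\sum_tf_h(X_t)-\theta T .$$
Let $T_0$ be the number of nominal rounds. The Azuma–Hoeffding inequality with (8), and the uniform bound (5), give respectively
$$\sum_{t:Y_t=0}\pi_t(X_t)\le(b+3\theta)T_0+\theta T,\qquad \inf_{f\in\mathcal F}\sum_{t:Y_t=0}f(X_t)\ge(b-\theta)T_0-\theta T .$$
Subtracting the nominal rounds and using $f_h\ge h$, we get
$$\sum_{t:Y_t=1}\pi_t(X_t)\ge\#\{\text{aliens in }h\}-7\theta T .$$
By Azuma–Hoeffding again, the number of aliens on which the test fires is at least the left side minus $\theta T$. The test does not fire on an alien of grade above $i$. This proves (G2).

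**Property (G3).** In each round $u$, take one more unused clean point. Let $g_u'$ be the grade it receives when put in place of $X_u$. Define
$$\hat N_t(i)=\sum_{u\le t}\big[\mathbf 1\{g_u>i\}-(1-\alpha)\mathbf 1\{g_u'>i\}\big].$$
Then $\hat N_t(i)-N_t(i)$ is a martingale with increments in $[-1,1]$. The maximal Azuma–Hoeffding inequality gives (G3).

We have used $O(I)$ concentration bounds, each failing with probability at most $2e^{-\theta^2T/2}$. Since $T\ge m$ and $I\le1+\ln(1/(\alpha\epsilon))$, their total failure probability is at most $\delta/4$ for large $C$. The additional failure probability in Lemma 1 is also at most $\delta/4$, so (2) follows. The construction uses $(m+2)T$ clean points.

**Infinite VC dimension.** Let $D_0$ be uniform on a shattered set of at least $T/\rho$ points, and draw the aliens from $D_0$. Some $h\in\mathcal H$ meets this set in exactly the points where aliens arrived, so $\beta^*\le\rho$. Every algorithm has $\mathbb E\,\mathrm{FPR}=1-\mathbb E\,\mathrm{MR}$. An attainable ratio therefore satisfies $\mu\rho\ge1-\kappa q$. $\square$

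## D. Proof for Proposition 1

Use the distribution and detector of Appendix A, and put $N=\alpha T$. The first adversary places aliens at the point $0$ in the last $N$ rounds, so that $\beta^*=0$. The second chooses $N$ of the first $T-N$ rounds uniformly at random and fills them with aliens drawn from $D_0$.

In both cases the first $T-N$ queries are independent draws from $D_0$. The algorithm therefore flags the same expected fraction $y$ of them. Under the second adversary, the alien positions are independent of everything the algorithm sees, so $1-y=\mathbb E\,\mathrm{MR}\le\eta$. Under the first, these $T-N$ queries are exactly the nominal ones. $\square$
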